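# CONVERGENT EXPANSIONS OF THE CENTRAL OPTIMAL SOLUTION IN PARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Holder, Sturm and Zhang proved that the analytic center of the optimal face has one-sided derivatives of all orders when the right hand side of a linear program moves along a ray. We let the $m\times n$ constraint matrix, the right hand side and the objective all depend holomorphically on several parameters in a polydisc of radius $R$. We assume real data, full rank and Slater's condition for positive parameters. We also assume that each maximal minor of the matrix, bordered by the right hand side or by the objective, is identically zero or vanishes only on coordinate hyperplanes. For one parameter this is automatic when $R$ is small. Each nonzero coordinate of the central optimal solution is then a monomial with integer exponents times a power series converging on the polydisc of radius $\gamma R/(qn)$, where $q=1+\min\{m,n-m\}$ and $\gamma$ is an absolute constant. In the setting of Holder, Sturm and Zhang we obtain the radius $R/(75n)$, whose order is best possible.

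**Key words:** Parametric linear programming, analytic center, central path, radius of convergence.

**AMS subject classification:** 90C05, 90C31, 90C51.

## 1 Introduction

When a linear program has many optimal solutions, the central path selects the analytic center of the optimal face, called the *central optimal solution*. This point is in general not a rational function of the data, so its sensitivity cannot be read from a simplex tableau.

Holder, Sturm and Zhang [8] studied it for the right hand side $b+\theta\,\delta b$, under Slater's condition. Their main result, Theorem 3.2, says that it is infinitely differentiable from the right at $\theta=0$, even if the optimal partition changes there. This leaves two questions:

- Is there a power series expansion when all the data move, nonlinearly and with several parameters?
- On how large a region does that series represent the solution?

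Several earlier results bear on the first question. The proof in [8] rests on Güler's limiting derivatives of the central path [5]. Halická [6] and Stoer and Wechs [14] later showed that the path is analytic at its endpoint, and [14] allows changes in $b$ and $c$ proportional to the barrier parameter. Inserting this into the proof in [8] gives analyticity for $b+\theta\,\delta b$ on an unspecified interval. We do not claim that statement as new. Holder [7] characterized convergence of the path under simultaneous changes in $b$ and $c$. For a perturbed matrix, Laurent expansions of *basic* optimal solutions are developed by Filar, Altman and Avrachenkov [3], and the tropical central path of Allamigeon et al. [1] gives the leading exponents of central points. In semidefinite programming, fractional powers occur even without perturbation; see [10].

On the algebraic side, Varchenko [15] showed that the centering equations have only real solutions for real data. In view of Rellich's theorem on real-rooted polynomials, this already points to integer exponents for one parameter. For several parameters, Kurdyka and Paunescu [9] obtain analytic roots of such polynomials after suitable blow-ups. Sanyal, Sturmfels and Vinzant [13] determine the degree and the real points of the locus of complex right hand sides at which centers collide. We know of no earlier bound that keeps the complex singularities away from a degenerate problem in terms of the dimensions and the zeros of the minors alone.

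Our main result, Theorem 4.2, is such a bound. Suppose that the data are holomorphic on a polydisc of radius $R$, and that full rank and Slater's condition hold for positive parameters. Suppose also that the zero pattern of the simplex tableaux is constant off the coordinate hyperplanes. Then the central optimal solution is, up to monomial factors, holomorphic on the polydisc of radius $\gamma R/(qn)$. The ratio of the two radii involves no condition number, no bound on the size or degree of the data, and not even the number of parameters. The factor $n$ is necessary. We do not know whether $q$ is needed in general, but Theorem 3.1 removes it in the setting of [8].

Section 2 contains a continuation lemma for analytic centers. Section 3 applies it to the right hand side. Section 4 treats all the data, first for the central optimal solution and then along the central path. Section 5 has some closing remarks.

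## 2 Analytic centers of moving polytopes

We work with the pair

$$
(LP)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},
$$

where $A$ is $m\times n$. The data are called *regular* if $A$ has rank $m$ and there are feasible $x>0$ and $s>0$. For regular data the following facts are standard [12]. For each $\mu>0$ there is a unique feasible pair with $x_is_i=\mu$ for all $i$, and it is real analytic in $\mu$ and the data. As $\mu\downarrow0$ it tends to the pair $(x^*,s^*)$ of analytic centers of the optimal faces, which are bounded. The supports of $x^*$ and $s^*$ form the optimal partition $(B,N)$.

Products and quotients of vectors are taken componentwise, $e$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and transposition involves no conjugation. We put

$$
\Delta_r=\{\theta\in\mathbb C^k:\|\theta\|_\infty<r\},\qquad \Delta_r^*=\{\theta\in\Delta_r:\theta_1\cdots\theta_k\ne0\},\qquad \Delta_r^+=(0,r)^k .
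$$

Holomorphic data are always assumed real at real points.

If the data are regular at $\theta=0$, then near $0$ there is a continuous, strictly feasible pair $(x^0(\theta),s^0(\theta))$. Every feasible pair satisfies

$$
x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0. \tag{2.1}
$$

So feasible pairs with bounded gap are uniformly bounded near $\theta=0$.

By a *polytope* we mean a nonempty bounded intersection $P$ of $\mathbb R^n_+$ with an affine space. Suppose that $P$ has a positive point. Its *center* maximizes $\sum\log z_i$, and commutes with positive diagonal scaling. It is the unique positive $z\in P$ for which $1/z$ is orthogonal to the directions of $P$. Hence $\sum_i v_i/z_i=n$ for all $v\in P$, and

$$
\bar z_i/n\le z_i\le\bar z_i,\qquad\text{where }\ \bar z_i=\max\{v_i:v\in P\}. \tag{2.2}
$$

We begin with the following question.

> *If the vertices of a polytope move into the complex domain, how far can its center follow them?*

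**Lemma 2.1** *Let $\mathcal V$ be a finite set of holomorphic maps $\Delta_\rho\to\mathbb C^n$, real at real points. For real $\theta$ let $\mathcal A(\theta)$ be the affine hull of the points $v(\theta)$, $v\in\mathcal V$. Suppose that, for $\theta\in\Delta_\rho^+$ near $0$, this space has a fixed dimension $d$ and*

$$\mathcal A(\theta)\cap\mathbb R^n_+=\operatorname{conv}\{v(\theta):v\in\mathcal V\}.$$

*Suppose that the centers of these polytopes tend to some $\xi>0$ along a sequence $\theta^j\to0$ in $\Delta_\rho^+$, and that*

$$
\|(v(\theta)-v(0))/\xi\|_1\le 1/25\qquad(v\in\mathcal V,\ \theta\in\Delta_\rho). \tag{2.3}
$$

*Then there is a holomorphic $\phi$ on $\Delta_\rho$ with $\phi(0)=\xi$ and $\|\phi/\xi-e\|\le1/4$ such that, for every real $\theta\in\Delta_\rho$, the space $\mathcal A(\theta)$ has dimension $d$ and $\phi(\theta)$ is the center of $\mathcal A(\theta)\cap\mathbb R^n_+$.*

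**Proof.** Scale so that $\xi=e$. Let $L(\theta)$ be the complex span of the differences of the points $v(\theta)$. By the identity theorem, $\dim L(\theta)\le d$ throughout $\Delta_\rho$. Along a subsequence, $L(\theta^j)$ converges to a $d$-dimensional space $L$ spanned by real vectors. Let $\Pi$ be the orthogonal projection onto $L$. The centering condition gives $\Pi e=0$ in the limit.

Let $h\in L$ be real with $\|h\|<1$. Adding the projection of $h$ on $L(\theta^j)$ to the center at $\theta^j$ gives a positive point of $\mathcal A(\theta^j)$ for large $j$. In the limit,

$$e+h\in\operatorname{conv}\{v(0):v\in\mathcal V\},$$

and by closedness this also holds for $\|h\|=1$. Write $h=\frac12((e+h)-(e-h))$ and replace each $v(0)$ by $v(\theta)$. Treating real and imaginary parts separately, we find for every $h\in L$ and $\theta\in\Delta_\rho$ some $h'\in L(\theta)$ with

$$
\|h-h'\|_1\le\beta\|h\|,\qquad\beta=\sqrt2/25. \tag{2.4}
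$$

By (2.4), no nonzero $h\in L$ is orthogonal to $L(\theta)$. So $\Pi:L(\theta)\to L$ is onto, hence bijective. Write its inverse as the restriction to $L$ of a matrix $F=\Pi+E$, where $E=(I-\Pi)E\Pi$. Choosing local bases among the differences shows that $E$ is holomorphic in $\theta$. Since $Fh'=h'$, we have

$$
Eh=E(h-h')-(I-\Pi)(h-h').
$$

Taking norms gives $\|E\|\le\beta\|E\|+\beta$. Multiplying instead by $e^T$ and using the $\ell_1$-norm in (2.4) gives $\|E^Te\|\le\beta\|E^Te\|+\beta$. Thus

$$
\|E\|\le0.06,\qquad\|E^Te\|\le0.06,\qquad\|F\|^2\le1.0036 .
$$

Fix a convex combination $e=\sum\alpha_vv(0)$ and put $a=\sum\alpha_vv(\theta)-e$, so that $\|a\|\le0.04$. We seek $\phi=e+u$, with $u=a+Fh$ and $h\in L$, such that $F^T(1/\phi)=0$. Because $F^TF=\Pi+E^TE$, this equation reads

$$
h=G(h):=E^Te-F^Ta-E^TEh+F^T\frac{u^2}{e+u}.
$$

The map $G$ takes values in $L$. For $\|h\|\le1/5$ we have $\|u\|\le1/4$, and therefore

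$$
\|G(h)\|\le0.06+0.041+0.001+0.084<\tfrac15,\qquad
\|G'(h)\|\le0.0036+1.0036\cdot\tfrac79<0.8 .
$$

The iterates of $G$ starting from $0$ are holomorphic in $\theta$ and converge uniformly. This defines $\phi$. At $\theta=0$ we have $a=0$ and $E=0$, so $\phi(0)=e$. For real $\theta$, the point $\phi(\theta)$ is real and positive, lies in $\mathcal A(\theta)$, and satisfies the centering condition. **Q.E.D.**

## 3 Central solutions under perturbation: The right hand side

Here $(A,b,c)$ is regular and $b$ is replaced by $b+\theta\,\delta b$. We use the following facts from Section 3 of [8] (see Proposition 3.2 and Corollary 3.1 there). For small $\theta>0$ the optimal partition is a fixed pair $(B',N')$ with $B\subseteq B'$, and $x^*(\theta)\to x^*(0)$ as $\theta\downarrow0$. Put $\mathcal I=B'\setminus B$.

Each basis $J$ of $A$, feasible or not, has a basic solution $x^J(\theta)=x^J(0)+\theta\dot x^J$. Let $R\in(0,\infty]$ be the least modulus of a nonzero root of a component $x^J_i\not\equiv0$. Then

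$$
|\dot x_i^J|\le|x_i^J(0)|/R\qquad\text{whenever }x_i^J(0)\ne0. \tag{3.1}
$$

Let $\mathcal J$ be the set of bases for which $x^J(\theta)$ is optimal for all small $\theta>0$. For such $\theta$, these points are the vertices of the optimal face. If $J\in\mathcal J$, then $x^J(0)$ is optimal at $\theta=0$. Hence $x^J_{\mathcal I}(0)=0$ and $\dot x^J_{\mathcal I}\ge0$. Define

$$
\Lambda=\max_{J\in\mathcal J}\ \sum_{i\in B}\frac{|\dot x^J_i|}{x_i^*(0)} .
$$

**Lemma 3.1** *We have $\Lambda\le3n/R$.*

**Proof.** Consider the pointed cone of nonnegative vectors in the row space of $A_{B'}$. It contains a vector $\sigma$ with $\sigma_B=1/x_B^*(0)$. Indeed, $1/x_B^*(0)$ is in the row space of $A_B$. We can then make the entries in $\mathcal I$ nonnegative by adding a multiple of $(s^*(0)-s^*(\theta))_{B'}$, which for small $\theta>0$ is zero on $B$ and positive on $\mathcal I$.

Write $\sigma$ as a sum of extreme vectors of the cone, and discard those that vanish on $B$. This leaves $\sigma_B$ unchanged. For a remaining summand $\omega=A_{B'}^Ty$, put

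$$\ell(\theta)=y^T(b+\theta\,\delta b),\qquad\text{so that}\qquad \ell(0)=\omega^Tx^*_{B'}(0)>0 .$$

Since $\omega$ is extreme, the columns of $A_{B'}$ on which it vanishes have rank one less than $A_{B'}$. Take a basis of these columns, add an index $j$ with $\omega_j>0$, and complete to a basis $J'$ of $A$. As $b+\theta\,\delta b$ lies in the column space of $A_{B'}$, we get $\ell=\omega_jx_j^{J'}$. By (3.1), $|\ell'|\le\ell(0)/R$.

Let $J\in\mathcal J$. Then $\ell(\theta)=\omega^Tx^J_{B'}(\theta)$, and summing over $\omega$ gives

$$
\sum_{i\in B}\sigma_i\dot x_i^J\le\sigma^T\dot x^J_{B'}\le\sigma^Tx^J_{B'}(0)/R=|B|/R .
$$

If $\dot x^J_i<0$, then $x_i^J(0)>0$. So by (3.1) the negative terms on the left have total modulus at most $|B|/R$. The sum of the moduli of all terms is thus at most $3|B|/R$. **Q.E.D.**

**Theorem 3.1** *Let $(A,b,c)$ be regular and put $\rho=1/(25\Lambda)$, so that $\rho\ge R/(75n)$. The optimal partition is $(B',N')$ on $(0,\rho)$. On $[0,\rho)$ the function $x^*$ is the sum of a power series converging for $|\theta|<\rho$. For every $j\ge1$,*

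$$
\sum_{i\in B}\left(\frac{D^jx_i^*(0^+)}{j!\,x_i^*(0)}\right)^2+\sum_{i\in\mathcal I}\left(\frac{D^{j+1}x_i^*(0^+)}{(j+1)!\,Dx_i^*(0^+)}\right)^2\le\frac1{16\rho^{2j}} .
$$

**Proof.** We may assume $B'\neq\emptyset$. We apply Lemma 2.1 to the maps $(x_B^J(\theta),\dot x^J_{\mathcal I})$, $J\in\mathcal J$. For small $\theta>0$ their convex hull is the optimal face with the coordinates in $\mathcal I$ divided by $\theta$. Its center is $(x_B^*(\theta),x^*_{\mathcal I}(\theta)/\theta)$. By (2.2) the second block stays between positive constants. So there is a cluster point $\xi>0$ with $\xi_B=x_B^*(0)$, and (2.3) holds by the definition of $\Lambda$.

Let $\phi$ be the resulting map, and let $0<\theta<\rho$. After undoing the scaling, $\mathcal A(\theta)$ lies in the solution set of $A_{B'}x_{B'}=b+\theta\,\delta b$, and the two have the same dimension. Hence $(\phi_B,\theta\phi_{\mathcal I},0)$ is the center of the face $x_{N'}=0$. This point has support $B'$, and there is a dual feasible slack with support $N'$. So the face is optimal and the partition is $(B',N')$. The inequality is Cauchy's estimate for $\phi/\xi-e$. **Q.E.D.**

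**Example 3.1** For an integer $w\ge1$, minimize $x_0$ over $x\ge0$ subject to

$$
x_1+x_2-x_0=2\theta,\qquad 2x_j-x_1+x_2=2\quad(j=3,\dots,w+2).
$$

The data are regular, with $n=w+3$ and $n-m=2$. The components of the basic solutions are constant multiples of $1$, $\theta$ and $1\pm\theta$. We find $R=1$ and $\Lambda=w$. For $\theta>0$ the optimal face is given by $x_0=0$, $x_{1,2}=\theta\pm u$ and $x_j=1+u$. Its center satisfies $(w+2)u^2+2u=w\theta^2$, so

$$
u=\frac{\sqrt{1+w(w+2)\theta^2}-1}{w+2}.
$$

The radius of convergence is $1/\sqrt{w(w+2)}$, which is less than $1/\Lambda=R/(n-3)$. Both radius bounds in Theorem 3.1 are therefore sharp up to their constants.

## 4 Central solutions under perturbation: All the data

When the matrix moves, different coordinates may vanish or blow up at different rates. We compensate by dividing each coordinate by its maximum. Coordinate maxima as a proxy for central points underlie the tropical central path [1] and the max central path [2]. Our task is to control the scaled vertices for *complex* parameters, with no bound on the data.

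### 4.1 Rank-stable matrices

A holomorphic matrix $H$ on $\Delta_R$ is *rank-stable* if each set of its columns has constant rank on $\Delta_R^*$. If $H$ has full row rank somewhere, this says that each maximal minor is identically zero or has no zero in $\Delta_R^*$. Deleting columns preserves the property. For $k=1$, every holomorphic matrix is rank-stable on a small enough disc.

A function has *monomial type* if it equals $\theta^\nu u(\theta)$, where $\nu\in\mathbb Z^k$ and $u$ is holomorphic without zeros on $\Delta_R$. If such a function is bounded on $\Delta_R^+$ near $0$, then $\nu\ge0$.

A quotient of holomorphic functions on $\Delta_R$ with no zeros or poles in $\Delta_R^*$ has monomial type. To see this, remove all factors $\theta_j$ from the numerator and the denominator. The remaining quotient and its reciprocal are holomorphic outside a set of codimension two, so both extend to $\Delta_R$.

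For a column basis $J$ of a rank-stable $H$, define the tableau by $H_l=\sum_{j\in J}T_{jl}H_j$. The entry $T_{jl}$ vanishes exactly when exchanging $j$ for $l$ lowers the rank. By Cramer's rule, *each tableau entry is identically zero or has monomial type*. In particular its sign is constant on $\Delta_R^+$.

Number the columns of $H$ by $0,1,\dots,n$, and for $\theta\in\Delta_R^+$ put

$$
P_H=\{z\ge0:(1,z)\in\ker H\},\qquad Q_H=\{\sigma\ge0:(-1,\sigma)\in\operatorname{row}H\}.
$$

The vertices of $P_H$ are the basic solutions $z^J$ of the feasible bases $J\subseteq\{1,\dots,n\}$. These bases do not depend on $\theta\in\Delta_R^+$.

If $H$ has rank $p$ on $\Delta_R^*$, then $Q_H=P_{H'}$ for a rank-stable $H'$ of rank $n+1-p$. As rows of $H'$, take the basis of $\ker H$ given by a tableau, multiply by a monomial to clear poles, and change the sign of column $0$. The column bases of $H'$ are the complements of those of $H$, which proves rank-stability.

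The next lemma, a variant of Schottky's classical theorem, takes the place of a bound on the data.

**Lemma 4.1** *There is an absolute constant $K\ge1$ with the following property. If $\lambda$ is holomorphic on $\Delta_1$, omits $0$ and $1$ on $\Delta_1^*$, and has $\lambda(0)\in[0,1]$, then $|\lambda(\theta)|\le K$ for $\|\theta\|_\infty\le1/2$.*

**Proof.** Restricting to complex lines through $0$ and points of $\Delta_1^*$ reduces the claim to $k=1$. Suppose that $|\lambda|>1$ on the whole circle $|\theta|=1/2$. By Rouché's theorem, $\lambda$ takes all values in $[0,1]$ equally often inside the circle. It takes the value $\lambda(0)$, so it takes both $0$ and $1$. This is impossible, since either can occur only at $\theta=0$.

Thus $|\lambda|\le1$ somewhere on the circle. By Montel's theorem, the functions in question form a normal family on the punctured disc, and we have just excluded the limit $\infty$. They are therefore uniformly bounded on the circle, and by the maximum principle inside it. **Q.E.D.**

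We now factor each scaled vertex coordinate into a few functions of this kind. The pivoting argument is in the spirit of the short pivot sequences of Fukuda, Lüthi and Namiki [4].

**Lemma 4.2** *Let $H$ be rank-stable on $\Delta_1$ with rank $p$, and let $P_H$ be a polytope with a positive point for all $\theta\in\Delta_1^+$. Let $q\ge\min\{p,n-p\}$ be a positive integer, $r=1/(8q)$, and $\theta^0=(r,\dots,r)$. Then each coordinate maximum $\bar z_i$ has monomial type. If $J$ is a feasible basis and $z_i^J\not\equiv0$, then $f=z_i^J/\bar z_i$ is holomorphic on $\Delta_1$, and*

$$
|f(\theta)|\le K f(\theta^0)^{1-1/q}\qquad(\|\theta\|_\infty\le r).
$$

**Proof.** At one point of $\Delta_1^+$, choose a primal and dual feasible basis $J^*$ for maximizing $z_i$. It contains $i$, and the corresponding tableau row is

$$
z_i+\sum_{j\notin J^*}T^*_{ij}z_j=\bar z_i,\qquad T^*_{ij}\ge0, \tag{4.1}
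$$

where $j$ ranges in $\{1,\dots,n\}$. Since signs are constant, $J^*$ is optimal on all of $\Delta_1^+$. So $\bar z_i=z_i^{J^*}$ has monomial type.

Call a basis $J$ *admissible* if $z_i^J>0$ and $z_j^J\ge0$ for all $j\notin J^*$. The given basis is admissible. Admissibility does not depend on $\theta\in\Delta_1^+$. By (4.1), an admissible basis has $z_i^J\le\bar z_i$, and equality at one point of $\Delta_1^+$ implies equality everywhere.

Suppose that $J$ is admissible and $z_i^J<\bar z_i$, and fix a point of $\Delta_1^+$. For $l\notin J$, let $g^l$ be the direction obtained by raising the nonbasic variable $z_l$ by one. Then

$$z^{J^*}-z^J=\sum_{l\in J^*\setminus J}z_l^{J^*}g^l,$$

so $g_i^l>0$ for some $l\in J^*\setminus J$. By (4.1), $g_j^l<0$ for some $j\in J\setminus J^*$. A ratio test restricted to $J\setminus J^*$ yields an admissible basis $J'$ with one more element in $J^*$.

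Put $\lambda=z_i^J/z_i^{J'}$. On $\Delta_1^*$ we have the identity

$$
1-\lambda=z_l^{J'}g_i^l/z_i^{J'} .
$$

All the factors are tableau entries up to sign. Hence $\lambda$ has monomial type, and $1-\lambda$ is identically zero or has monomial type. Also $0<\lambda\le1$ on $\Delta_1^+$, so $\lambda$ is holomorphic on $\Delta_1$ and $\lambda(0)\in[0,1]$. Thus either $\lambda\equiv1$ or Lemma 4.1 applies to it.

The process reaches the value $\bar z_i$ after at most $\min\{p,n-p\}\le q$ pivots, and $f$ is the product of the ratios $\lambda$. Therefore $f$ is holomorphic, and $|f|\le K^q$ for $\|\theta\|_\infty\le1/2$.

Write $f=K^q(2\theta)^\nu u$, with $\nu\ge0$ and $u$ free of zeros. Then $|u|\le1$ on the torus $|\theta_1|=\dots=|\theta_k|=1/2$, and hence on $\Delta_{1/2}$. Let $t=2r=1/(4q)$ and $\|\theta\|_\infty\le r$. Harnack's inequality, applied on two complex lines through $0$, gives

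$$
-\log|u(\theta)|\ \ge\ \Big(\frac{1-t}{1+t}\Big)^2\big(-\log u(\theta^0)\big)\ \ge\ \Big(1-\frac1q\Big)\big(-\log u(\theta^0)\big).
$$

Moreover $|(2\theta)^\nu|\le(2\theta^0)^\nu\le1$. It follows that $|f(\theta)|/K^q\le(f(\theta^0)/K^q)^{1-1/q}$. **Q.E.D.**

### 4.2 Expansion of the central optimal solution

From now on, $\gamma=1/(800K^2)$.

**Theorem 4.1** *Let $H$ be rank-stable on $\Delta_R$ with rank $p$, and let $P_H\subset\mathbb R^n$ be a polytope with a positive point for all $\theta\in\Delta_R^+$. Put $q=\min\{p,n+1-p\}$ and $\rho=\gamma R/(qn)$. Then on $\Delta_\rho^+$ the center of $P_H$ is*

$$z(\theta)=\bar z(\theta)\,\phi(\theta),$$

*where each $\bar z_i$ has monomial type on $\Delta_R$ and $\phi$ is holomorphic on $\Delta_\rho$. Moreover $\phi(0)\in[1/n,1]^n$ and $\|\phi/\phi(0)-e\|\le1/4$.*

**Proof.** Take $R=1$. We have $\sigma^Tv=1$ for all $\sigma\in Q_H$ and $v\in P_H$. Hence $Q_H$ is bounded and $\sigma_i\le1/\bar z_i$. Equality is attained by the row (4.1) divided by $\bar z_i$. Also, $Q_H$ contains the positive point $1/(nz)$. So Lemma 4.2 applies to both $P_H$ and $Q_H$, with the same $q$.

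Consider scaled vertices $v=z^J/\bar z$ and $v'=\bar z\,\sigma^{J'}$ of the two polytopes. They have at most $p$ and $n+1-p$ nonzero components, respectively. Thus the set $S$ of indices with $v_iv_i'\not\equiv0$ has at most $q$ elements. At $\theta^0$ these products are positive and sum to one. By Lemma 4.2 and concavity, for $\|\theta\|_\infty\le r$,

$$
\sum_i|v_i(\theta)|\,v_i'(0)\le K^2\sum_{i\in S}\big(v_i(\theta^0)v_i'(\theta^0)\big)^{1-1/q}\le K^2q^{1/q}\le2K^2. \tag{4.2}
$$

By (2.2), $z/\bar z$ has a cluster point $\xi\in[1/n,1]^n$ as $\theta\to0$ in $\Delta_1^+$. The vector $\bar z/(nz)$ is a convex combination of the points $v'(\theta)$. So $1/(n\xi)$ is a convex combination of the points $v'(0)$, and (4.2) gives

$$\|v(\theta)/\xi\|_1\le2K^2n\qquad(\|\theta\|_\infty\le r).$$

The Schwarz lemma, on lines through $0$, now yields

$$
\|(v(\theta)-v(0))/\xi\|_1\le4K^2n\|\theta\|_\infty/r=32K^2qn\|\theta\|_\infty .
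$$

This is at most $1/25$ on $\Delta_\rho$. Lemma 2.1, applied to the maps $v$ with $d=n-p$, completes the proof. **Q.E.D.**

We can now prove the main result.

**Theorem 4.2** *Let $A,b,c$ be holomorphic on $\Delta_R\subset\mathbb C^k$, real at real points, and regular on $\Delta_R^+$. Suppose that*

$$[A,\ b]\qquad\text{and}\qquad\begin{bmatrix}A\\ c^T\end{bmatrix}$$

*are rank-stable. Put*

$$\rho=\frac{\gamma R}{qn},\qquad q=1+\min\{m,n-m\}.$$

*Then the optimal partition $(B,N)$ is constant on $\Delta_R^+$, and on $\Delta_\rho^+$*

$$
x_B^*=\bar x_B\,\phi,\qquad s_N^*=\bar s_N\,\psi .
$$

*Here $\bar x_i$ and $\bar s_i$ are the coordinate maxima over the optimal faces, and they have monomial type on $\Delta_R$. The components of $\phi$ and $\psi$ are holomorphic without zeros on $\Delta_\rho$.*

*If the data are also regular at $\theta=0$, then $x^*$ and $s^*$ extend holomorphically from $\Delta_\rho^+$ to $\Delta_\rho$.*

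**Proof.** By rank-stability, the bases of $A$ and the signs of all basic variables and reduced costs are constant on $\Delta_R^+$. Every optimal vertex has a primal and dual feasible basis. Hence $B$ is constant.

In the coordinates $B$, the primal optimal face is $P_H$ with $H=[-b,\ A_B]$. This matrix has rank at most $m$, and the face has dimension at most $n-m$.

The set of feasible dual slacks is $Q_C=P_{C'}$, where

$$C=\begin{bmatrix}-1&c^T\\0&A\end{bmatrix}$$

is rank-stable of rank $m+1$. Deleting the columns in $B$ from $C'$ gives the dual optimal face. The resulting matrix has rank at most $n-m$, and the face has dimension at most $m$.

In Theorem 4.1, the number $n+1-p$ is one more than the dimension of the polytope. So that theorem applies to both faces with radius at least $\rho$. An empty $B$ or $N$ needs no treatment. Finally, regularity at $0$ makes $\bar x$ and $\bar s$ bounded near $0$ by (2.1), so their exponents are nonnegative. **Q.E.D.**

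The value of the extension at $0$ need not be $x^*(0)$, since a change in $c$ can make the optimal face jump.

**Corollary 4.1** *Let $A,b,c$ be real analytic in one parameter near $0$ and regular for small $\theta>0$. Then $x^*$ and $s^*$ are given for small $\theta>0$ by convergent Laurent series with finitely many negative powers. If the data are regular at $0$, there are no negative powers.*

**Proof.** Both matrices are rank-stable on a small disc. **Q.E.D.**

Example 3.1 satisfies the hypotheses of Theorem 4.2 with $R=1$ and $q=3$, so the factor $n$ cannot be reduced. Nor can rank-stability be dropped when $k\ge2$. With right hand sides $2\theta_1$ and $2\theta_2$, the center in that example contains the term $\sqrt{\theta_2^2+w(w+2)\theta_1^2}$, which is not meromorphic at the origin.

### 4.3 Expansions and bounds along the central path

Let the data be analytic in one parameter and regular at $0$. Write $z(\theta,\mu)=(x(\theta,\mu),s(\theta,\mu))$ for the central path, including its endpoint $\mu=0$. This map need not be analytic, or even continuous, at $(0,0)$. We use Theorem 4.1 with $k=2$ to find coordinates in which it is analytic.

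Consider the finitely many functions $\Gamma(\theta)=x^Ts$, where $x$ and $s$ are primal and dual basic solutions, feasible or not, for two possibly different bases. They are meromorphic at $0$. Let $j_0\ge0$ be an integer at least as large as the order at $0$ of every $\Gamma\not\equiv0$. For a linear perturbation of $b$ alone, or of $c$ alone, each $\Gamma$ is affine and we may take $j_0=1$.

**Theorem 4.3** *Let $A,b,c$ be real analytic in one parameter and regular at $0$, and let $j\ge0$ be an integer.*

*(i) The map $z(\theta,t\theta^j)$, $\theta>0$, extends holomorphically to a neighborhood of $(\theta,t)=(0,t_0)$ for each $t_0>0$. If $j=j_0$, this also holds for $t_0=0$.*

*(ii) The map $z(t_1t_2,\ t_1^{j+1}t_2^j)$, $t_1,t_2>0$, extends holomorphically to a neighborhood of $(0,0)$.*

**Proof.** Near $\theta=0$, choose a holomorphic basis $Z$ of $\ker A$ and a holomorphic solution $\hat x$ of $A\hat x=b$. The feasible pairs with $x^Ts+\tau=M$ and $\tau\ge0$ form the polytope

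$$
Ax=b,\qquad Z^Ts=Z^Tc,\qquad c^Tx+\hat x^Ts+\tau=M+c^T\hat x,\qquad(x,s,\tau)\ge0 .
$$

Its augmented matrix $H$ has full row rank and contains $M$ in one entry. A maximal minor that depends on $M$ uses that column, a basis of $A$ and a basis of $Z^T$. Taking a Schur complement, we see that every maximal minor has the form $g(\theta)$ or $g(\theta)(M-\Gamma(\theta))$, with $g$ holomorphic.

Following Renegar [11], repeat the coordinate $\tau$ so that it occurs $w$ times, and put $M=(n+w)\mu$. The center maximizes $(\tau/w)^w\prod x_is_i$, a product of $n+w$ factors with sum $M$. By the arithmetic-geometric mean inequality, its $(x,s)$ part is $z(\theta,\mu)$. Repeating a coordinate preserves rank-stability, because that property says exactly that the kernel vectors supported in any given set form a space of constant dimension.

We check that each $M-\Gamma$ has monomial type in the local coordinates, which are $(\theta,t-t_0)$ in (i) and $(t_1,t_2)$ in (ii). This is clear if $\Gamma\equiv0$. Otherwise write $\Gamma=\theta^\alpha\Gamma_1$, with $\Gamma_1(0)\ne0$ and $\alpha\le j_0$.

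In (i) we have $M-\Gamma=(n+w)t\theta^j-\theta^\alpha\Gamma_1$. For $t_0>0$, this is a power of $\theta$ times a function that is nonzero at $(0,t_0)$, unless $\alpha=j$ and $(n+w)t_0=\Gamma_1(0)$. We choose $w$ to avoid these finitely many equalities. For $t_0=0$ and $j=j_0$, we factor out $\theta^\alpha$.

In (ii) we factor out $(t_1t_2)^\alpha$ if $\alpha\le j$, and $t_1^{j+1}t_2^j$ otherwise. The remaining factor is nonzero at the origin.

So $H$ is rank-stable on a small bidisc, and Theorem 4.1 applies. The exponents are nonnegative by (2.1). In (i) this gives an extension from the quadrant $\theta>0$, $t>t_0$. For $t_0>0$ it also agrees with $z$ when $t\le t_0$, since $z$ is real analytic for $\mu>0$. For $t_0=0$ it agrees at $t=0$ by convergence of the central path. **Q.E.D.**

Finitely many of these double power series cover the whole region $0<\theta<\epsilon$, $0\le\mu\le1$, for small $\epsilon$. For $\mu\le\theta^{j_0}$, use (i) with $t\in[0,1]$. For $\theta^{j+1}\le\mu\le\theta^j$ with $j<j_0$, put $t_1=\mu/\theta^j$ and $t_2=\theta^{j+1}/\mu$. Use (ii) when both are small, and otherwise use (i) with exponent $j$ or $j+1$.

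For a linear change in $c$, part (i) with $j=1$ turns the limit in Theorem 4.1 of [8] into the first term of a convergent series. For a linear change in $b$, Theorem 3.3 of [8] states that $\|D_\theta x(\theta,\mu)\|\le\chi_A\|\delta b\|$ for all $\mu>0$, with $\chi_A$ depending only on $A$. We obtain a counterpart for all orders.

**Corollary 4.2** *In the setting of Section 3 there are $C,\epsilon>0$, depending on the data, such that*

$$
\|D_\theta^iD_\mu^l\,x(\theta,\mu)\|\le i!\,l!\,C^{i+l}(\theta+\mu)^{1-i-l}
$$

*whenever $0<\theta,\mu<\epsilon$ and $i+l\ge1$.*

**Proof.** By Theorem 4.3 with $j_0=1$, the map $x$ is holomorphic near each point of $\{0\}\times[0,1]$, both in the coordinates $(\theta,\mu/\theta)$ and in the coordinates $(\mu,\theta/\mu)$. By the first-order bound just quoted, it equals $x^*(0)$ where the first coordinate vanishes. Compactness then gives an $\eta>0$ such that $x$ extends to the bidisc of radius $\eta(\theta+\mu)$ about each small positive $(\theta,\mu)$, with $\|x-x^*(0)\|=O(\theta+\mu)$ there. Cauchy's estimates finish the proof. **Q.E.D.**

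The exponent cannot be improved. For $\min\{x_1+x_2:x_1-x_2=\theta,\ x\ge0\}$, the central path has $x_1+x_2=\mu+\sqrt{\mu^2+\theta^2}$, whose derivatives of order $i+l$ are homogeneous of degree $1-i-l$.

## 5 Concluding remarks

Under the hypotheses of Theorem 4.2, the complex zeros of the tableau entries control how far the expansion of the central optimal solution converges, up to a factor depending only on $m$ and $n$. The worst-case factor has exact order $n$ for linear changes in the right hand side. It also has order $n$ for arbitrary holomorphic data when $q$ is bounded by a fixed number that is at least $3$. In general we have placed it between the orders $n$ and $qn$, and closing this gap remains open.

Two further limitations should be noted. The constant $\gamma$ comes from a normal family argument, and we have not computed it. Also, $R$ takes all bases into account, so an infeasible basis can make it small. For right hand side changes, the bound $1/(25\Lambda)$ of Theorem 3.1 avoids this by using only optimal vertices.
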